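# Conflict-Based Search with Disjoint Splitting: Improved Bounds and the Worst-Case Growth Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict-Based Search (CBS) solves Multi-Agent Path Finding optimally by growing a tree of constraints. For $k$ agents, $n$ vertices and optimal makespan $C$, Gordon, Filmus and Salzman bounded the size of this tree under disjoint splitting by $O((en)^{kC})$, and by $O((eC)^{2kC})$ on 4-connected grids. We improve the bound to $2(\Delta+1)^{k(C-1)}$, where $\Delta$ is the maximum degree, while also accounting for edge constraints. On grids the base becomes 5.

We then show that the new bound is tight up to a factor $1-o(1)$ in the exponent, as $k,C\to\infty$, when the worst case is taken over instances, splitting choices and tie-breaking. This holds on grids with obstacles, for every $\Delta\ge3$, and on general graphs with $n\ge kC$.

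Finally, we study what good choices can achieve. For makespan, a simple splitting rule gives the bound $(2ek^2C)^{kC}$ on every graph. For sum-of-costs, there are grid instances on which CBS, without added heuristics or symmetry reasoning, generates at least $2^{(1/2-o(1))kC}$ nodes whatever choices it makes.

## 1 Introduction

In *Multi-Agent Path Finding* (MAPF), a team of agents must reach prescribed destinations without colliding. An instance consists of an undirected graph $G=(V,E)$ on $n$ vertices and agents $a_1,\dots,a_k$ with distinct starts $s_i$ and distinct goals $g_i$ (Stern et al. 2019). In each time-step an agent waits or crosses an edge. Two agents have a *vertex conflict* if they are at one vertex simultaneously, and an *edge conflict* if they exchange positions in one step. A *solution* is a conflict-free choice of paths. The two usual objectives are:

1. *Makespan*, the largest arrival time.
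2. *Sum-of-costs* (SoC), the total of the arrival times.

*Conflict-Based Search* (CBS) (Sharon et al. 2015) plans for each agent separately and resolves conflicts by branching. With *disjoint splitting* (Li et al. 2019), one branch forbids an agent from using the contested location and the other requires it to do so.

The first analysis of CBS gave a bound exponential in $n$. Gordon, Filmus and Salzman (2021) used a recurrence relation to obtain $O((en)^{kC})$ for disjoint splitting, and suggested that further improvement should be possible. To our knowledge, their bounds are still the best published ones. Other algorithms have better guarantees. For example, makespan-bounded MAPF can be solved in time $2^{O(kC)}\mathrm{poly}(n)$ (Fioravantes et al. 2024). Such results do not bound the search performed by CBS.

We determine the worst-case growth rate of CBS with disjoint splitting in two steps. In the first (Sec. 3), we count the plans stored in the tree, whereas earlier analyses counted constraints. A short argument then replaces the base $en$ by $\Delta+1$, or more precisely by one plus the spectral radius of $G$. In the second (Sec. 4), we construct adversarial executions in which a few agents make CBS enumerate the walks of all the others. They show that the base is optimal as $k,C\to\infty$.

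Sec. 5 asks how much can be gained by choosing splits well. For makespan, a fixed ordering of the agents removes all dependence on the graph. For SoC, no choice of splits or tie-breaking avoids a worst case of $2^{\Omega(kC)}$, even on grids.

## 2 Setting and Background

A *path* of $a_i$ gives its position $p(t)$ for every $t\ge0$. Its *cost* is the first time from which it stays at $g_i$. A *plan* consists of one path per agent and may contain conflicts. All instances are solvable, with $k\ge2$, and $G$ need not be connected. We write $C\ge1$ for the optimal makespan and $S$ for the optimal SoC, so $S\le kC$. A *grid* is a 4-connected grid in which cells may be blocked.

### 2.1 CBS and its Known Bounds

An *event* is either a statement $\langle a,v,t\rangle$, that agent $a$ is at $v$ at time $t$, or a statement $\langle a,u,v,t\rangle$, that $a$ crosses from $u$ to $v$ between times $t$ and $t+1$. A conflict consists of two events. A *negative* constraint forbids an event, and a *positive* constraint requires it.

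A positive constraint implies negative constraints on all other agents. They may not occupy the vertex-time pairs that it fixes, and if it requires a crossing, they may not make the opposite crossing at that time.

Each node of the *constraint tree* (CT) stores a set of constraints and a plan, in which each path has minimum cost subject to the constraints. The root has no constraints. CBS repeatedly *selects* an unsplit node whose plan has minimum cost. If the plan is conflict-free, it stops. Otherwise it chooses a conflict and splits the node:

- *Standard splitting* creates two children, each forbidding one event of the conflict.
- *Disjoint splitting* chooses one of the two events. The negative child forbids it and the positive child requires it.

Agents that violate a new constraint are replanned. A child is discarded if some agent has no path.

An *execution* is any way of making the remaining choices: the conflict, the event, and the tie-breaking among nodes and among paths. We write $|\mathrm{CT}|$ for the number of nodes at termination. **Unless stated otherwise, CBS uses disjoint splitting.** We use the following standard consequence of best-first search.

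**Observation 1.** *With either kind of splitting, every selected node has cost at most the optimum, and every CT node of smaller cost is eventually split.*

Indeed, an optimal solution always satisfies the constraints of some unsplit node, and the last selected node is a solution.

For standard splitting, the bound of Sharon et al. (2015), as corrected by Gordon et al. (2021), is $O(2^{knC})$. For disjoint splitting, Gordon et al. prove $O((knC)^{kC})$ by induction. They obtain $O((en)^{kC})$, and $O((eC)^{2kC})$ on grids, from a generating-function estimate supported by numerical evidence. These bounds count only vertex constraints. Ours count edge constraints as well.

### 2.2 MDDs and Walk Counts

Throughout, a *walk* may include waits, and $N_H[u]$ consists of $u$ and its neighbors in $H$. Let $B_H$ be the adjacency matrix of $H$ plus the identity, and let $\mu(H)$ be its largest eigenvalue. The entries of $B_H^t$ count walks of $t$ steps.

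**Observation 2.** *For every graph $H$ and every $t\ge0$:*

1. *Every entry of $B_H^t$ is at most $\mu(H)^t$.*
2. *Some vertex is the start of at least $\mu(H)^t$ walks of $t$ steps.*
3. *$\mu(H)-1$ is at least the average degree of $H$. It is at most the maximum degree, and at most $\sqrt{2|E(H)|}$.*

These are standard facts. The first two hold because $B_H^t$ is symmetric and nonnegative, so its norm is $\mu(H)^t$, which is at most its largest row sum. The third follows from the Rayleigh quotient, the row sums, and the trace of the squared adjacency matrix.

The *multi-valued decision diagram* $\mathrm{MDD}_i^C$ (Sharon et al. 2013) represents the paths of $a_i$ of cost at most $C$. Gordon et al. work with its number of nodes. We work with its number of paths,
$$W_i=(B_G^C)_{s_ig_i}.$$

## 3 CBS's Complexity Analysis using Plan Counting

### 3.1 Upper-Bound on the Size of the CT

We combine two known properties of a split. Its children have no plan in common, which is the purpose of disjoint splitting (Li et al. 2019). Both children also exclude the parent's plan, as is usual in branch-and-bound (see, e.g., van Osselaer et al. 2026).

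**Lemma 1.** *Distinct CT nodes store distinct plans.*

*Proof.* Suppose that $N$ is split on an event of agent $a$, in a conflict with agent $b$. The path of $a$ in $N$ violates the negative child's constraint. The path of $b$ violates a constraint implied in the positive child. Constraints are inherited, so no proper descendant of $N$ stores the plan of $N$.

If neither of two nodes is an ancestor of the other, consider the event on which their lowest common ancestor was split. It occurs in exactly one of their plans. ∎

**Theorem 1.** *Let $G$ have maximum degree $\Delta$. Every execution of CBS with disjoint splitting for makespan satisfies*
$$|\mathrm{CT}|<2\prod_{i=1}^kW_i\le 2\min\left\{(\Delta+1)^{k(C-1)},\ \mu(G)^{kC}\right\}.$$
*For SoC, every execution satisfies $|\mathrm{CT}|<2\binom{S+k}{k}\mu(G)^S$.*

*Proof.* Let $M$ be the number of plans whose cost is at most the optimum. By Obs. 1 and Lemma 1, at most $M$ nodes are selected. The last is not split, so $|\mathrm{CT}|\le2M-1$.

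For makespan, $M=\prod_iW_i$. A path of cost at most $C$ is determined by its first $C-1$ steps, so $W_i\le(\Delta+1)^{C-1}$. Also, $W_i\le\mu(G)^C$ by Obs. 2.

For SoC, there are $\binom{S+k}{k}$ vectors of individual costs with total at most $S$. By Obs. 2, each belongs to at most $\mu(G)^S$ plans. ∎

**Corollary 1.** *For makespan, $|\mathrm{CT}|$ is less than $2\cdot5^{k(C-1)}$ on grids, $2(1+\sqrt{6n})^{kC}$ on planar graphs, and $2n^{k(C-1)}$ on all graphs.*

For SoC, note that $\binom{S+k}{k}\le(e(C+1))^k$. The bound is therefore at most $(\Delta+1)^{(1+o(1))kC}$ as $C\to\infty$.

### 3.2 Comparison of Bounds

Table 1 evaluates the makespan bounds on benchmark parameters listed by Gordon et al. In each row, $(en)^{kC}$ is the smallest of their bounds.

| Benchmark | $n$ | $k$ | $C$ | $\log_2\big((en)^{kC}\big)$ | $\log_2\big(2\cdot5^{k(C-1)}\big)$ |
|---|---|---|---|---|---|
| Warehouse | 9,776 | 8 | 120 | $1.4\cdot10^4$ | $2.2\cdot10^3$ |
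| Warehouse | 38,756 | 256 | 250 | $1.1\cdot10^6$ | $1.5\cdot10^5$ |
| Room | 206,642 | 8 | 500 | $7.6\cdot10^4$ | $9.3\cdot10^3$ |
| Empty | 2,304 | 128 | 80 | $1.3\cdot10^5$ | $2.3\cdot10^4$ |
| Random | 3,687 | 128 | 100 | $1.7\cdot10^5$ | $2.9\cdot10^4$ |

*Table 1: Logarithms of the previous and the new bound, rounded to two digits.*

## 4 Tightness of the Bound using a Probing Agent

Theorem 1 allows for every plan to be visited, which may seem wasteful. CBS branches only on conflicts that actually occur, uses only minimum-cost paths, and changes a path only when it violates a constraint. We construct executions that obey all three restrictions and still approach the bound.

### 4.1 The Gadget

Fix integers $m\ge2$ and $\ell,R,D\ge1$, and put $C=\ell+3R+2m+2$.

**Definition 1.** A *gadget* consists of the following vertex-disjoint parts.

- The *lane* is an induced path $x_0,\dots,x_C$.
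- The *hub* is a connected subgraph containing a path $y_1,\dots,y_{m+1}$. Exactly one edge leaves the lane, namely $x_{C-m-2}y_1$.
- The *rooms* $H_1,\dots,H_m$ are induced copies of a connected graph $H$, each adjacent to the hub.
- The *docks* are vertices $d_{i,j}$, for $1\le i\le m$ and $1\le j\le D$, each adjacent to the hub.

Let $F_i$ be the subgraph induced by the hub and $H_i$. We require that $F_i$ has diameter less than $R$, and that $|N_{F_i}[u]|\le D$ for all $u\in H_i$.

The gadget has $m+2$ agents. The *runner* goes from $x_0$ to $x_C$. For $1\le i\le m+1$, agent $a_i$ goes from $y_i$ to $x_{C-i}$. Its direct route through $y_1$ has $m+2$ steps. We call $a_1,\dots,a_m$ the *walkers* and $a_{m+1}$ the *probe*.

**Observation 3.** *The optimal makespan is $C$. In every solution, the runner has cost at least $C$ and $a_i$ has cost at least $C-i+1$.*

*Proof.* The runner needs $C$ steps, and it must visit the goal of $a_i$ at some time at least $C-i$. For a solution of makespan $C$, let the runner go straight. The other agents wait until time $C-m-2$ and then follow it in single file. ∎

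Call a path of $a_i$ *late* if it avoids the lane until time $\ell+3R$, is at $y_i$ at that time, waits there, and then takes the direct route so as to arrive at time $C-i+1$. There is enough time for this, since $C-i+1-(m+2)\ge\ell+3R$.

Suppose that a walker or the probe is in $F_i$ at a time $t\le R+\ell$. It can walk within $F_i$, step from the hub onto any chosen dock at time $t+R$, step back, and reach its start within $F_i$ by time $t+2R\le\ell+3R$. We call this an *excursion*.

### 4.2 Enumerating the Walks

We now prescribe part of a CT. All splits are on vertex events. Children in which we do not continue receive arbitrary minimum-cost paths, or are discarded if none exist. Using Obs. 2, choose $r_i\in H_i$ from which at least $\mu(H)^\ell$ walks of $\ell$ steps in $H_i$ start.

**Set-up.** At the root, $a_i$ rests at its goal when the runner passes it at time $C-i$. For $i=1,\dots,m+1$ in turn, split on $\langle a_i,x_{C-i},C-i\rangle$ and continue in the negative child.

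From then on, $a_i$ cannot have cost below $C-i+1$. Hence *every late path that satisfies the constraints has minimum cost*, and we are free to choose it.

Give each walker $a_i$ a late path that is at $r_i$ at time $R$ and stays in $F_i$ until time $\ell+3R$. The probe's path is chosen by calling the following procedure as $\mathrm{Explore}(1,R+1,\emptyset)$.

**The procedure.** $\mathrm{Explore}(i,t,X)$, where $R<t\le R+\ell$, is called at a node in which the probe is about to be replanned. With $p$ denoting the current path of $a_i$, it maintains two invariants.

- **(I1)** The path $p$ is late. Until time $\ell+3R$ it stays in $F_i$, apart from at most one excursion. We have $p(R)=r_i$, and the positions $p(R+1),\dots,p(t-1)$ lie in $H_i$ and are fixed by positive constraints.
- **(I2)** Apart from the set-up, all splits on events of $a_i$ along the branch concern times at most $t$. Those at time $t$ forbid exactly the vertices of $X\subseteq N_{F_i}[p(t-1)]$.

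Put $u=p(t-1)$ and $v=p(t)$, and call the vertices of $N_{H_i}[u]$ the *options*. Since $u\in H_i$ and excursions enter docks from the hub, $v\in N_{F_i}[u]\setminus X$. Thus $|X|<D$, and the dock $d=d_{i,|X|+1}$ exists. The procedure has three steps.

1. Give the probe a late path that reaches $v$ at time $t$ within $F_i$, and then makes an excursion to $d$ at time $t+R$. It now conflicts with $a_i$. Split on $\langle a_i,v,t\rangle$.
2. If $v$ is an option, continue in the positive child, where the probe must be replanned. If $t<R+\ell$, call $\mathrm{Explore}(i,t+1,\emptyset)$. Otherwise, if $i<m$, call $\mathrm{Explore}(i+1,R+1,\emptyset)$. Otherwise, declare the child *final* and give the probe the late path that waits at its start.
3. If some option $v'$ is outside $X\cup\{v\}$, continue also in the negative child. Give $a_i$ a late path that agrees with $p$ until time $t-1$, is at $v'$ at time $t$, and makes an excursion to $d$ at time $t+R$. There it conflicts with the probe. Split on $\langle a_{m+1},d,t+R\rangle$, and call $\mathrm{Explore}(i,t,X\cup\{v\})$ in the negative child.

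The conflict at the dock serves only to make CBS replan the probe.

**Lemma 2.** *All prescribed paths can be chosen to satisfy their constraints, and the procedure produces at least $\mu(H)^{m\ell}$ final nodes.*

*Proof.* On the branches that we follow, all positive constraints are on walkers in their own rooms. The set-up constraints hold for all late paths.

In step 1, the probe must avoid the fixed positions of $a_i$. Construct its path $q$ backwards from $q(t)=v$, choosing
$$q(t')\in N_{F_i}[q(t'+1)]\setminus\{p(t')\},\qquad t'=t-1,\dots,R.$$
These sets are nonempty because $F_i$ has no isolated vertex. The probe can reach $q(R)$ in the first $R$ steps, during which it has no constraints. It enters no other room.

The probe's remaining constraints concern docks. It visits a dock only at $(d,t+R)$, and this pair determines $(i,t,|X|)$. No such triple repeats along a branch, so the visit has not been forbidden.

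In step 2, only $a_i$ and the probe visit $H_i$, so the probe is the only agent replanned.

In step 3, the new path of $a_i$ is legal before time $t$ because $p$ was, and at time $t$ by the choice of $v'$. Its constraints at later times are the set-up constraint and constraints in other rooms. Steps 2 and 3 preserve the invariants by construction.

Starting from $X=\emptyset$, step 3 adds a new vertex to $X$ in each call, and stops only when every option has served as $v$. Each option therefore gives one continuation in step 2. Hence there is a final node for every choice of an $\ell$-step walk from $r_i$ in $H_i$ for each $i\le m$. ∎

### 4.3 Lower-Bounds on the Size of the CT

**Theorem 2.** *For every $\varepsilon>0$ there is $K$ such that the following holds for all $k,C\ge K$ and for either objective. In each case below, there are an instance with $k$ agents and optimal makespan $C$, and an execution of CBS with disjoint splitting, satisfying the stated bound.*

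- *(a) On a grid: $|\mathrm{CT}|\ge5^{(1-\varepsilon)kC}$.*
- *(b) For any $\Delta\ge3$, on a graph of maximum degree at most $\Delta$: $|\mathrm{CT}|\ge(\Delta+1)^{(1-\varepsilon)kC}$.*
- *(c) For any $n\ge kC$, on a graph with $n$ vertices: $|\mathrm{CT}|\ge n^{(1-\varepsilon)kC}$.*

*Proof.* Fix $m\ge\max\{2,3/\varepsilon\}$. In each case below, $R$ depends only on $m$, and we set $\ell=C-3R-2m-2$.

Take $g=\lfloor k/(m+2)\rfloor$ gadgets. In (a) and (b) they are separate components. Each leftover agent sits at its goal on an isolated vertex. Apply Sec. 4.2 to the first gadget, then to the second gadget at every final node of the first, and so on.

By Obs. 3, every node that we split has cost at most the optimum, under either objective. An execution that breaks ties in favor of these nodes therefore splits all of them before it stops.

Let $\beta$ be $5$, $\Delta+1$ or $n$, respectively. We show that each gadget multiplies the number of final nodes by at least $\beta^{(m-1)\ell}$. This suffices, because as $k,C\to\infty$,
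$$\frac{g(m-1)\ell}{kC}\longrightarrow\frac{m-1}{m+2}>1-\varepsilon.$$
In (a) and (b) we take $D=\beta$. Since $(1-1/m)^m\ge1/4\ge1/\beta$, Lemma 2 reduces these cases to finding a gadget with $\mu(H)\ge(1-1/m)\beta$.

*(a)* Put the lane in row 0, with $x_{C-m-2}=(0,0)$. The hub is the path consisting of $y_1=(0,1)$ followed by $(0,2),(1,2),\dots,(m^2+5m-1,2)$. The rooms are $m\times m$ squares standing side by side directly above the first $m^2$ hub cells of row 2. The docks are the cells directly above the remaining $5m$. All other cells are blocked. We may take $R=O(m^2)$. A room has average degree $4-4/m$, so $\mu(H)\ge5-4/m$.

*(b)* To form $H$, take $m$ copies of the complete graph $K_{\Delta+1}$, delete an edge $e_jf_j$ from the $j$-th copy, and add the edges $f_je_{j+1}$ for $j<m$. All degrees are $\Delta$, except that $e_1$ and $f_m$ have degree $\Delta-1$. Thus $\mu(H)\ge\Delta+1-1/m$.

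The hub contains a path of $3m$ vertices beginning with $y_1,\dots,y_{m+1}$. Each of the first $m$ is joined to the vertex $e_1$ of one room. Each of the other $2m$ is joined to an extra hub vertex of its own, which carries up to $\Delta-1$ docks. This accommodates all docks, since $2m(\Delta-1)\ge m(\Delta+1)$. All degrees are at most $\Delta$, and we may take $R=O(m)$.

*(c)* Here the gadgets share vertices. Each has its own lane and its own hub, which is just the path $y_1,\dots,y_{m+1}$. All rooms of all gadgets are one clique $Q$ of size $z=\lfloor n/(4m)\rfloor$. All gadgets use the same $mD$ docks, where $D=z+1$. In each gadget, $y_{m+1}$ is joined to all of $Q$ and to all docks. Take $R=m+2$.

This uses at most $kC/4+k+3n/8+2m+1\le n$ vertices when $K$ is large, and we pad with isolated vertices. The proof of Obs. 3 is unchanged.

We modify the procedure in two ways. First, the options at time $t$ are the vertices of $Q$ that carry no positive constraint at time $t$. There are at least $z-k$ of them. Second, we choose paths that visit $Q$ only when prescribed:

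- a walker's set-up path, only at time $R$;
- a walker's path in step 3, only at times $R,\dots,t$;
- the probe's path in step 1, only at time $t$, and only if $v\in Q$.

At other times an agent uses its own hub, its own lane, or the prescribed dock. This is possible because $y_{m+1}$ is adjacent to all of $Q$.

We recheck Lemma 2. No positive constraint fixes $(v,t)$ or $(v',t)$, since $p$ is legal and $v'$ is an option. The new paths therefore avoid all positions fixed for other agents. Dock constraints are negative and bind only the probe on which they were imposed. After time $R$, every agent other than the current walker and probe visits $Q$ only at its own fixed positions, so step 2 again replans only the probe.

Each gadget thus contributes a factor of at least $(z-k)^{m\ell}$. For large $K$ we have $z-k\ge n/(8m)\ge n^{1-1/m}$, as required. ∎

## 5 Complexity Analysis for Well-Chosen Splits

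Theorem 2 relies on unfavorable choices. We now bound what favorable choices can achieve.

### 5.1 An Upper-Bound Independent of the Graph

**Definition 2.** The *ordered rule* finds the smallest $i$ such that $a_i$ conflicts with some $a_j$, $j<i$. It splits on the event of $a_i$ in any such conflict.

Along negative children, this rule behaves like prioritized planning (Erdmann and Lozano-Pérez 1987). Branching only on the elements of fixed short paths is also the idea behind the search trees of Monien (1985). As in Gordon et al., we use the fact that a branch has few positive constraints. The new ingredient is a bound on its total length that does not involve $n$. Put $s=(k-1)C$.

**Lemma 3.** *For makespan and the ordered rule, the CT has depth at most $2sk^2C$.*

*Proof.* Split nodes have cost at most $C$. Hence every split is on an event of one of $a_2,\dots,a_k$, and this event is a vertex event at a time in $\{1,\dots,C-1\}$ or a crossing that starts at a time in $\{0,\dots,C-1\}$.

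A positive constraint excludes further conflicts of the same type for that agent at that time. A branch therefore contains fewer than $2s$ positive children. Its split nodes form at most $2s$ *runs*, in which each node is the negative child of the previous one.

Consider a run. When the rule chooses $a_i$, the paths of $a_1,\dots,a_{i-1}$ are mutually conflict-free, and only $a_i$ is replanned. So $i$ never decreases, and these $i-1$ paths stay fixed while $i$ is unchanged. They conflict with at most $2C(i-1)$ events of $a_i$ in the relevant time range. Each such event is used at most once in the run, since it is then forbidden. The run thus has at most $\sum_i2C(i-1)\le k^2C$ nodes. ∎

**Theorem 3.** *For makespan, CBS with disjoint splitting and the ordered rule satisfies $|\mathrm{CT}|\le(2ek^2C)^{kC}$, on every graph and for every tie-breaking.*

*Proof.* If $C=1$, the root stores the only plan of makespan at most 1, which is a solution. Assume $C\ge2$ and put $d=2sk^2C$.

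Call a node a *fork* if it is split and neither child is discarded. At a fork, the positive child fixes a previously unfixed position of one of $a_2,\dots,a_k$ at a time in $\{1,\dots,C\}$. Otherwise the event would already be forced, and the negative child would be discarded. A branch therefore takes the positive child at no more than $s$ forks.

The depths of these forks determine the leaf at the end of the branch. By Lemma 3, the number of leaves is at most
$$\sum_{j\le s}\binom dj\le(ed/s)^s=(2ek^2C)^{(k-1)C}.$$
Each branch has at most $d+1\le2k^3C^2\le(2ek^2C)^C$ nodes. ∎

### 5.2 A Lower-Bound for Every Execution

Corridors are a known source of exponential growth for standard CBS (Li et al. 2021). We use them to obtain a bound that holds for disjoint splitting too, regardless of the choices made. The argument is in the style of the Prover–Delayer game of Pudlák and Impagliazzo (2000).

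Let $L$ be large, let $w=\Theta(L^{1/3})$ be odd, and put $c_0=(w+1)/2$. A *corridor* is a row of cells $0,\dots,L$, with one extra cell adjacent to $L-1$. Write $|v|$ for the distance of $v$ from cell 0. Agent $a$ goes from $c_0-1$ to $w$, and agent $b$ goes from $c_0+1$ to $1$. For even $k$, our instance consists of $k/2$ separate corridors.

**Observation 4.** *This instance has $C=2L+O(w)$ and $S=kC-O(kw)$.*

*Proof.* In a solution, consider the first time at which $a$ is at least as far from cell 0 as $b$. Their distances then differ by at most one. If either distance is below $L-2$, the agents are in the same cell or have just exchanged cells, which is a conflict. So both reach distance $L-2$ and return, at cost at least $2L-O(w)$ each. Conversely, they can walk to the far end, pass each other using the extra cell, and return, all within $2L+O(1)$ steps. ∎

A *record* for a corridor is a sequence $c_0,c_1,\dots,c_\tau$ in $\{1,\dots,w\}$ with steps $\pm1$. A plan *follows* it if $a$ is at $c_t-1$ and $b$ is at $c_t+1$ for all $t\le\tau$. Given a record for each corridor, a node *fits* the records if every plan that follows them satisfies the node's constraints. A child that fits is never discarded.

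Write $c=c_\tau$. Following the record and then going straight to the goal costs $\tau+w+1-c$ for $a$ and $\tau+c$ for $b$. These values bound the agents' costs in any node that fits.

**Lemma 4.** *Suppose that a node fits the records and is split, with either kind of splitting, on a conflict in a corridor whose record ends with $c$. Then one of the following holds.*

1. *Some child fits the same records.*
2. *The two children can be labeled $c-1$ and $c+1$, so that each child whose label is in $\{1,\dots,w\}$ fits after its label is appended to this record.*

*Proof.* Suppose first that the conflict involves only times at most $\tau$. The record determines which of its two events occur, and it keeps the agents two cells apart. So at most one of the events occurs, and if one does, its implied constraints hold. Case 1 follows.

Now suppose that the conflict involves a later time. Let $p$ and $q$ be the node's paths for $a$ and $b$. The cost bounds give, for all $t\ge\tau$,
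$$|p(t)|\ge\min\{w,\ c-1+(t-\tau)\},\qquad |q(t)|\le\max\{1,\ c+1-(t-\tau)\}.$$
From time $\tau+1$ on, $|p(t)|\ge c\ge|q(t)|$. The only cell that both agents can use in this period is $c$, so no edge conflict starts after time $\tau$. From time $\tau+2$ on, $|p(t)|>|q(t)|$, because $w>1$. Two possibilities remain:

- a vertex conflict at cell $c$ at time $\tau+1$;
- an edge conflict starting at time $\tau$, in which one agent enters $c$ from its recorded position and the other leaves $c$.

The record excludes leaving $c$ at time $\tau$. If a child forbids such an event, we are in case 1.

Otherwise, note that appending $c+1$ moves $a$ to $c$ and $b$ to $c+2$, while appending $c-1$ moves $b$ to $c$ and $a$ to $c-2$. For a disjoint split, one extension makes the chosen event occur and satisfies its implied constraints, and the other makes it fail. For a standard split on the vertex conflict, each extension avoids a different one of the two events. This is case 2. ∎

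**Theorem 4.** *For infinitely many $C$ and every even $k$, there is a grid instance with $k$ agents and optimal makespan $C$ on which every execution of CBS for SoC, with standard or disjoint splitting, satisfies*
$$|\mathrm{CT}|\ge2^{(1/2-O(C^{-2/3}))kC}.$$
*For $k=2$, the same holds for makespan.*

*Proof.* Let $h(c)=\sin\frac{\pi c}{w+1}$ and $\theta=2\cos\frac{\pi}{w+1}$. Then
$$h(c-1)+h(c+1)=\theta h(c),\qquad h(0)=h(w+1)=0,\qquad h(c_0)=1.$$
Let $\sigma$ be the sum of $\tau$ over all records. A node that fits has SoC at most $2\sigma+k(w+1)/2$. Put $r=\lfloor S/2-k(w+1)/4\rfloor$. By Obs. 1, a node that fits is split whenever $\sigma<r$.

We claim that if a node fits records with $\sigma\le r$, its subtree in the final CT has at least $\theta^{r-\sigma}\prod h(c)$ leaves. The product runs over the last entries of the records.

We use induction on the height of the subtree. If $\sigma=r$, the claimed number is at most 1. Otherwise the node is split, and Lemma 4 applies. In case 1, apply the hypothesis to the child that fits. In case 2, add the bounds for the two children and use the identity for $h$. A label outside $\{1,\dots,w\}$ contributes zero.

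The root fits the records with $\tau=0$, so $|\mathrm{CT}|\ge\theta^r$. Now $\log_2\theta=1-O(w^{-2})$, and $r=kC/2-O(kw)$ by Obs. 4. The bound follows from $w=\Theta(C^{1/3})$.

For makespan and $k=2$, a node that fits has cost at most $\tau+w$. The same argument applies with $r=C-w$. ∎

## 6 Summary and Discussion

### 6.1 Summary

Theorems 1 and 2 determine the largest CT of CBS with disjoint splitting, over all instances and executions, up to a factor $1+o(1)$ in the exponent. As $k,C\to\infty$, for either objective, its size is:

- $5^{(1+o(1))kC}$ on grids;
- $(\Delta+1)^{(1+o(1))kC}$ on graphs of maximum degree at most $\Delta$, for $\Delta\ge3$;
- $n^{(1+o(1))kC}$ on graphs with $n\ge kC$ vertices.

A smaller base therefore requires an assumption on the instance or on the algorithm's choices. Theorem 3 gives such an improvement for makespan when degrees are large compared with $k^2C$. Theorems 1 and 4 show that for SoC on grids, every way of making the choices has worst case $2^{\Theta(kC)}$.

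### 6.2 CBS without Positive Constraints

Theorem 1 does not extend to standard splitting. There, the exponential dependence on $n$ in the original bound can actually occur.

**Proposition 1.** *There are instances with $k=2$, $C=4$ and arbitrarily large $n$ on which some execution with standard splitting generates $2^{\Omega(n)}$ nodes. For makespan, every execution with disjoint splitting generates $O(n^6)$ nodes on them.*

*Proof.* Take three layers of $w\ge4$ vertices, with all edges between consecutive layers. Join both starts to the whole first layer and both goals to the whole last layer. We use only paths of cost 4, so ties can be broken in favor of the nodes that we split.

Call a layer vertex *fresh* at a node if none of the node's constraints mentions it. Call a node *good* if its two paths share exactly one vertex and each has a fresh vertex that is not on the other. Choose a good root.

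Split a good node. In either child, route the replanned agent through one fresh vertex of the other path, and through fresh vertices off that path in the other two layers. Split again, and in the child that replans the other agent, route that agent in the same way. This grandchild is good.

Up to depth $w-2$, every layer has at least two fresh vertices, so these choices exist. The number of good nodes thus doubles every two levels and reaches $2^{\lfloor w/2\rfloor-1}$. The second assertion follows from Cor. 1. ∎

### 6.3 Future Directions

Our lower bounds concern CBS as defined in Sec. 2.1. They do not cover high-level heuristics, bypassing or symmetry reasoning. Theorem 2 also does not cover the common practice of breaking ties in favor of fewer conflicts.

Two quantitative questions remain open. For SoC on grids, the best base attainable by choosing splits and tie-breaking lies between $\sqrt2$ and $5$, and we do not know its value. For makespan on general graphs, we do not know whether some rule improves Theorem 3 to $2^{O(kC)}$.
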